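\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\intercal}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cir}{circ}
\DeclareMathOperator{\Mat}{Mat}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A new infinite family of maximal determinant matrices\\ of order $n\equiv 2\pmod 4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct maximal determinant matrices with entries $\pm1$ and with entries in the fourth roots of unity. Let $q\equiv3\pmod4$ be a prime power. We prove that the Ehlich--Wojtas bound is attained at order $(q+1)^2+2$ whenever there is an Hadamard matrix of order $2q+6$ with a Hall set. We find such a matrix for $q=3^j$ with $j\geq 3$ odd. This gives, unconditionally, $D$-optimal designs at the infinitely many orders $(3^j+1)^2+2$, none of which lies in the series of Whiteman or of Koukouvinos, Kounias and Seberry. If there is a quaternary Legendre pair of length $(q+1)/2$, our construction yields a $D$-optimal design of order $(q+1)^2+2$ and also a Barba matrix of order $(q+1)^2/2+1$ over the fourth roots. Such pairs are known for all prime powers $q\equiv 3\pmod 4$ below $139$, and whenever $q+2$ is a prime power. We do not prove that the family over the fourth roots is infinite.
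\end{abstract}

\section{Introduction}

Let $\mu_\ell$ be the group of $\ell$-th roots of unity. Following Nu\~nez Ponasso \cite{NP}, write $\gamma_\ell(n)$ for the largest absolute value of the determinant of an $n\times n$ matrix with entries in $\mu_\ell$. Finding $\gamma_2(n)$ is Hadamard's maximal determinant problem, surveyed in \cite{Survey}. The case $\ell=4$ was introduced by Cohn \cite{Cohn}, and general $\ell$ in \cite{NP}; for later work on $\ell=3$ see \cite{Dong,MNP}. One always has $\gamma_\ell(n)\le n^{n/2}$, and at orders where congruences forbid orthogonal rows there are stronger bounds.

\begin{theorem}[Ehlich \cite{Ehlich}, Wojtas \cite{Wojtas}; Cohn \cite{Cohn}]\label{thm-Bounds}
If $n\equiv 2\pmod 4$ and $n>2$, then
\begin{equation}\label{eq-EW}
\gamma_2(n)\leq (2n-2)(n-2)^{(n-2)/2}.
\end{equation}
If $v>1$ is odd, then
\begin{equation}\label{eq-Barba}
\gamma_4(v)\leq \sqrt{2v-1}\,(v-1)^{(v-1)/2}.
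\end{equation}
\end{theorem}

We call a $\pm1$ matrix attaining \eqref{eq-EW} a \textit{$D$-optimal design}. A \textit{Barba matrix} of order $v$ is a matrix $B$ with entries of modulus $1$ and $BB^*=(v-1)I_v+J_v$. Over $\mu_4$, such a matrix attains \eqref{eq-Barba}.

To our knowledge the literature contains two infinite series of $D$-optimal designs. They have orders
\begin{equation}\label{eq-OldSeries}
2(2s^2+2s+1),\ \ s\text{ an odd prime power},\qquad\text{and}\qquad 2(s^2+s+1),\ \ s\text{ a prime power}.
\end{equation}
The first is due to Whiteman \cite{Whiteman} and also follows from Brouwer's symmetric designs \cite{Brouwer}. The second is due to Koukouvinos, Kounias and Seberry \cite{KKS}. Over $\mu_4$ there are Barba matrices at half of these orders: those of Brouwer, and those obtained from \cite{KKS} in \cite[Section 5]{NP}. Further individual orders have been found, mostly by computer search; see for example \cite{Djokovic,DK,GS26}. There are also infinite families that come within a factor $(n-2)/(n-1)$ of \eqref{eq-EW}; see \cite[Section 5.2]{EKLO}.

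In this paper we attain \eqref{eq-EW} along a third series. A \textit{Hall set} in an Hadamard matrix of order at least $12$ is a set of four rows whose entrywise product has one sign in exactly four columns and the opposite sign in all the others \cite{Orrick}.

\begin{theorem}\label{thm-Main}
Let $q\equiv3\pmod 4$ be a prime power and let $n=(q+1)^2+2$. Suppose that
\begin{itemize}
\item[(i)] $q$ is an odd power of $3$, or
\item[(ii)] there is an Hadamard matrix of order $2q+6$ with a Hall set.
\end{itemize}
Then there is a $D$-optimal design of order $n$, so that $\gamma_2(n)=(2n-2)(n-2)^{(n-2)/2}$.
\end{theorem}

Part (i) determines the maximal determinant at the orders $18,\,786,\,59538,\dots$, none of which has either form in \eqref{eq-OldSeries}.

A \textit{quaternary Legendre pair} of length $h$ is a pair of circulant matrices $A_1,A_2$ of order $h$ over $\mu_4$ with
\begin{equation}\label{eq-Legendre}
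A_1A_1^*+A_2A_2^*=(2h+2)I_h-2J_h .
\end{equation}
Kotsireas and Winterhof \cite{KW} conjecture that these exist at every even length.

\begin{theorem}\label{thm-Main4}
Let $q\equiv3\pmod 4$ be a prime power and let $h=(q+1)/2$. If there is a quaternary Legendre pair of length $h$, then there is a Barba matrix of order $2h^2+1$ over $\mu_4$, and a $D$-optimal design of order $4h^2+2$.
\end{theorem}

The large block of our matrices comes from substituting rows of an Hadamard core into an incidence structure. This idea goes back to Scarpis \cite{Scarpis}, and it appears in the work of Rajkundlia \cite{Rajkundlia} and Brouwer \cite{Brouwer}. We apply it to one of Mathon's antipodal covers of a complete graph \cite{Mathon}, \cite[Section 12.5]{BCN}, whose empty diagonal we fill as in the passage from a symmetric conference matrix $Q$ to $Q+iI$ \cite{Turyn70}. The new step is the completion of this block to a matrix of maximal determinant. The natural completion has the right Gram matrix, but it has entries $0$ and $\pm2$. A Hall set confines these to four rows and four columns, where an orthogonal transformation removes them.

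\begin{itemize}
\item[--] In Section \ref{sec-General} we give the construction, in a form that treats $\mu_2$ and $\mu_4$ together. Its one hypothesis is the existence of a much smaller matrix, which we call a Hall core.
\item[--] In Section \ref{sec-Real} we obtain Hall cores from Hall sets. We then exhibit a Hall set in an Hadamard matrix of order $6(r+1)$ for each prime power $r\equiv1\pmod4$, and deduce Theorem \ref{thm-Main}.
\item[--] In Section \ref{sec-4Roots} we prove Theorem \ref{thm-Main4} and list the smallest orders that it covers.
\end{itemize}

\section{A general construction}\label{sec-General}

Throughout this section $q\equiv 3\pmod 4$ is a prime power, and
\begin{equation}
h=\frac{q+1}{2},\qquad g=h-1,\qquad m=h+1 .
\end{equation}
Note that $h$ is even.

\subsection{Matrices of $2\times2$ blocks}

Let $\A=\Mat_2(\R)$. A matrix $X$ over $\A$ is a real matrix divided into $2\times 2$ blocks, and $X^*$ denotes the transpose of this real matrix. Sizes, rows and columns refer to blocks, unless we speak of \textit{real} rows, columns or entries. We call $X$ \textit{flat} if all its real entries are $\pm1$.

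We regard $\R\subset\C$ as subrings of $\A$ by means of
\begin{equation}
1=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad i=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}
In particular $I$, $J$, the all-ones column $\one$, and all other $(0,1)$-matrices are matrices over $\A$ whose entries are central. We call $X$ \textit{complex} if its entries lie in $\C$, and in that case $X^*$ is the conjugate transpose. Put
\begin{equation}
w=1+i,\qquad\text{so that}\qquad w\overline{w}=w+\overline{w}=2 .
\end{equation}
A complex matrix $X$ is flat if and only if $w^{-1}X$ has entries in $\mu_4$. This is a form of the correspondence of Cohn and Turyn between complex and real Hadamard matrices; see \cite{Turyn70}.

\subsection{The interior block}

The first lemma is a known property of Paley's matrices. We include the short proof.

\begin{lemma}\label{lemma-Core}
There is a flat complex matrix $C$ of order $g$ with $CC^*=2hI-2J$ and $C\one=-w\one$.
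\end{lemma}

\begin{proof}
Let $\eta$ be the quadratic character of $\F_q$, so $\eta(-1)=-1$. The map $\sigma(x,y)=(-y,x)$ of $\F_q^2$ has determinant $1$ and square $-1$, and it fixes no line through the origin. We can therefore represent the $q+1=2h$ lines by $h$ pairs of vectors $u,\sigma u$. Let $Q$ be the real matrix $[\eta(\det(u,u'))]$ indexed by these representatives. Up to a simultaneous signed permutation of rows and columns, $Q$ is Paley's skew conference matrix, so $I+Q$ is an Hadamard matrix of order $2h$ \cite{Paley}.

Since $\det(\sigma u,\sigma u')=\det(u,u')$ and $\det(\sigma u,u')=-\det(u,\sigma u')$, every $2\times2$ block of $I+Q$ lies in $\C$. Hence $H=w^{-1}(I+Q)$ is a matrix of order $h$ over $\mu_4$ with $HH^*=hI$. Scale the rows and columns of $H$ by elements of $\mu_4$ so that its first row and column consist of ones, and delete that row and column. The remaining matrix $C_0$ satisfies $C_0C_0^*=hI-J$ and $C_0\one=-\one$. Take $C=wC_0$.
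\end{proof}

Let $\Omega=(\F_q^2\setminus\{0\})/\{\pm1\}$. The $2h$ lines through the origin divide $\Omega$ into $2h$ \textit{cells} of size $g$. Order $\Omega$ cell by cell, and let
\begin{equation}
\Pi=I_{2h}\otimes\one_g
\end{equation}
be the incidence matrix of points and cells, so that $\Pi^*\Pi=gI$. Let $S$ be the symmetric $(0,1)$-matrix indexed by $\Omega$ with $S_{uu'}=1$ if and only if $\det(u,u')=\pm1$. This is the adjacency matrix of Mathon's graph.

\begin{lemma}\label{lemma-Mathon}
We have $S\Pi=\Pi(J-I)$ and $S^2=qI+2\,\Pi(J-I)\Pi^*$.
\end{lemma}

\begin{proof}
A point $u$ has no neighbour in its own cell, and exactly one in each of the other $q$ cells. This gives the first identity and the diagonal of $S^2$. Two distinct points of one cell have no common neighbour. If $u$ and $u'$ lie in different cells, the system $\det(u,x)=\pm1$, $\det(u',x)=\pm1$ has four solutions $x\in\F_q^2$, which form two points of $\Omega$.
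\end{proof}

\begin{proposition}\label{prop-Interior}
The matrix $M=(S+iI)(I_{2h}\otimes C)$ of order $2hg$ is flat and complex, and
\begin{align}
MM^*&=4h^2I+\Pi(4J-4mI)\Pi^*,\label{eq-MM}\\
M\Pi&=\Pi(2I-wJ).\label{eq-MPi}
\end{align}
\end{proposition}

\begin{proof}
Each row of $S+iI$ has exactly one non-zero entry in each cell, equal to $1$ or $i$. So $M$ is flat. Lemma \ref{lemma-Core} gives
\[
(I\otimes C)(I\otimes C)^*=2hI-2\Pi\Pi^*,\qquad (I\otimes C)\Pi=-w\Pi,
\]
and Lemma \ref{lemma-Mathon} gives $(S+iI)\Pi=\Pi(J-\overline{w}I)$. Thus $M\Pi=-w\Pi(J-\overline{w}I)$, which is \eqref{eq-MPi}. Next,
\begin{align*}
(S+iI)(S+iI)^*&=S^2+I=2hI+2\Pi(J-I)\Pi^*,\\
(J-\overline{w}I)(J-\overline{w}I)^*&=(2h-2)J+2I .
\end{align*}
Therefore
\[
MM^*=4h^2I+\Pi\big[4h(J-I)-(4h-4)J-4I\big]\Pi^*,
\]
which is \eqref{eq-MM}.
\end{proof}

\subsection{The border}

Let $E=I_2\otimes\one_h$, a $2h\times 2$ matrix over $\A$.

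\begin{definition}\label{def-HallCore}
A \textit{Hall core} for $h$ is a flat matrix $K$ of order $2h$ over $\A$ such that
\begin{equation}\label{eq-HallCore}
KK^*+(KE)(KE)^*=4mI .
\end{equation}
\end{definition}

Let $\xi'$ be $E$ with its first row deleted, and put
\begin{equation}
\xi=[\,\xi_1\ \ \xi_2\,]=\begin{bmatrix}\xi'\\ I_2\end{bmatrix}.
\end{equation}
This $(2h+1)\times2$ matrix satisfies $\xi_1+\xi_2=\one$ and $\xi^*\xi=\diag(h,h+1)$.

\begin{lemma}\label{lemma-Border}
Suppose there is a Hall core for $h$. Then there is a $2h\times(2h+1)$ matrix $X=[\,K_0\ \ 2P\,]$ over $\A$ with the following properties. The matrix $K_0$ is flat. The matrix $P$ has size $2h\times2$, and each of its real rows has a single non-zero entry, equal to $\pm1$. Finally,
\begin{align}
XX^*&=4mI-2J, & X^*X&=4mI-4\xi\xi^*,\label{eq-XGram}\\
X\xi&=[\,-\overline{w}\one\ \ \ 0\,], & \one^*X&=-2\overline{w}\,\xi_1^*.\label{eq-XSums}
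\end{align}
If the Hall core is complex, then $X$ can be taken complex.
\end{lemma}

\begin{proof}
Let $K$ be a Hall core. Each real entry of $KE$ is a sum of $h$ signs, so it is even. By \eqref{eq-HallCore}, each real row of $KE$ has squared length $4m-4h=4$. Hence $KE=-2P$ with $P$ as described. Put
\[
\widehat X=[\,K\ \ 2P\,],\qquad \widehat\xi=\begin{bmatrix}E\\ I_2\end{bmatrix}.
\]
Then $\widehat X\widehat X^*=4mI$, $\widehat X\widehat\xi=0$ and $\widehat\xi^{\,*}\widehat\xi=mI$. So the $4h$ real rows of $\widehat X/\sqrt{4m}$ and the four real rows of $\widehat\xi^{\,*}/\sqrt m$ together form an orthogonal matrix of order $4m$. It follows that
\begin{equation}\label{eq-Complete}
\widehat X^*\widehat X=4mI-4\,\widehat\xi\,\widehat\xi^{\,*}.
\end{equation}

Let $\kappa$ be the first column of $K$. By \eqref{eq-Complete} we have $\kappa^*\kappa=4h$, so the two real columns of $\kappa$ are orthogonal. Thus $2h$ real rows of $\kappa$ equal $\pm(1,1)$ and the other $2h$ equal $\pm(1,-1)$. After negating and permuting real rows of $\widehat X$ we may assume that $\kappa=\overline{w}\one$. If $K$ is complex, we achieve this by multiplying its rows by powers of $i$. These operations preserve all the identities above.

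Now write $\widehat X=[\,\kappa\ \ X\,]$. The first row of $\widehat\xi$ is $[\,1\ \ 0\,]$, and the remaining rows form $\xi$. The identities $\widehat X\widehat X^*=4mI$ and $\widehat X\widehat\xi=0$ give the stated values of $XX^*$ and $X\xi$. Equation \eqref{eq-Complete} gives the value of $X^*X$, and also $\kappa^*X=-4\xi_1^*$. Since $\kappa^*=w\one^*$ and $w^{-1}=\overline{w}/2$, the last identity follows.
\end{proof}

\subsection{Completing the matrix}

The corner of our matrix is built from
\begin{equation}
L=\begin{bmatrix}\overline{w}&w\\-\overline{w}&w\end{bmatrix},\qquad L^*=\begin{bmatrix}w&-w\\ \overline{w}&\overline{w}\end{bmatrix}.
\end{equation}
As a real matrix, $L$ is a skew Hadamard matrix of order $4$. Direct multiplication gives
\begin{equation}\label{eq-L}
LL^*=4I,\qquad L+L^*=2I,\qquad L\diag(0,1)L^*=2J_2,
\end{equation}
and the first two identities imply $L^2=-2L^*$.

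\begin{theorem}\label{thm-Construction}
Let $q\equiv3\pmod4$ be a prime power and $h=(q+1)/2$. If there is a Hall core for $h$, then there is a flat matrix $B$ of order $v=2h^2+1$ over $\A$ with
\begin{equation}\label{eq-Target}
BB^*=4h^2I+2J .
\end{equation}
If the Hall core is complex, then $B$ can be taken complex.
\end{theorem}

\begin{proof}
Take $M$ from Proposition \ref{prop-Interior} and $X$ from Lemma \ref{lemma-Border}. Define
\begin{equation}
T=\xi L\xi^*-2I,\qquad \widetilde B=\begin{bmatrix}M&\Pi X\\ X^*\Pi^*&T\end{bmatrix}.
\end{equation}
The order of $\widetilde B$ is $2hg+2h+1=v$. We first show that $\widetilde B$ satisfies \eqref{eq-Target}, by computing the blocks of $\widetilde B\widetilde B^*$.

By \eqref{eq-MM} and \eqref{eq-XGram}, the upper left block is
\[
MM^*+\Pi XX^*\Pi^*=4h^2I+\Pi(2J)\Pi^*=4h^2I+2J .
\]

By \eqref{eq-MPi}, the upper right block is $\Pi\big[(2I-wJ)X+XT^*\big]$. From \eqref{eq-XSums} we get
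\begin{align*}
(2I-wJ)X&=2X+4\,\one\xi_1^*,\\
XT^*&=X\xi L^*\xi^*-2X=-2\,\one\xi_1^*+2\,\one\xi_2^*-2X .
\end{align*}
The sum of these is $2\,\one(\xi_1+\xi_2)^*$, so the block has all entries equal to $2$. The lower left block is its transpose.

The lower right block is $gX^*X+TT^*$. By \eqref{eq-L},
\begin{align*}
TT^*&=4I+\xi\big[L\diag(h,h+1)L^*-2(L+L^*)\big]\xi^*\\
&=4I+\xi\big[(4h-4)I+2J_2\big]\xi^*=4I+4g\,\xi\xi^*+2J .
\end{align*}
Adding $gX^*X=4(h^2-1)I-4g\,\xi\xi^*$ gives $4h^2I+2J$. So $\widetilde B$ satisfies \eqref{eq-Target}.

The matrix $\widetilde B$ is not flat, because of the entries of $2P$. Let $D=I_{v-2}\oplus\frac12L$, which satisfies $DD^*=I$. Using $L^2=-2L^*$ and $L(L-2I)L=-LL^*L=-4L$, we find
\begin{equation}\label{eq-Final}
D\widetilde BD=
\begin{bmatrix}
M&\Pi K_0&\Pi PL\\
K_0^*\Pi^*&\xi'L\xi'^*-2I&-\xi'L^*\\
LP^*\Pi^*&-L^*\xi'^*&-L
\end{bmatrix}.
\end{equation}
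Every block of \eqref{eq-Final} is flat. Indeed, multiplying by $\Pi$ or $\xi'$ on the left only repeats rows, and multiplying by $\Pi^*$ or $\xi'^*$ on the right only repeats columns. Each real row of $PL$ is a real row of $L$ up to sign, and each real column of $LP^*$ is a real column of $L$ up to sign. The diagonal entries of the middle block are $\overline{w}-2=-w$ and $w-2=-\overline{w}$, and its other entries are entries of $L$.

The Gram matrix of \eqref{eq-Final} is $4h^2I+2(D\one)(D\one)^*$, and $D\one$ has entries $1,\dots,1,i$. Multiplying the last row of \eqref{eq-Final} on the left by $-i$ therefore gives a flat matrix $B$ satisfying \eqref{eq-Target}. If $X$ is complex, then so is every matrix in this proof.
\end{proof}

\begin{corollary}\label{cor-Construction}
Let $q\equiv3\pmod4$ be a prime power and $h=(q+1)/2$. If there is a Hall core for $h$, then there is a $D$-optimal design of order $4h^2+2$. If there is a complex Hall core, then there is also a Barba matrix of order $2h^2+1$ over $\mu_4$.
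\end{corollary}

\begin{proof}
As a real matrix, $B$ has entries $\pm1$, order $n=2v=4h^2+2$, and Gram matrix $\big((n-2)I_v+2J_v\big)\otimes I_2$. Hence
\[
|\det B|=(n-2+2v)(n-2)^{v-1}=(2n-2)(n-2)^{(n-2)/2}.
\]
If $B$ is complex, then $w^{-1}B$ has entries in $\mu_4$ and Gram matrix $2h^2I_v+J_v$.
\end{proof}

\section{Maximal determinants of $\pm1$ matrices}\label{sec-Real}

In this section all sizes are those of real matrices. The next lemma restates the usual normal form of a Hall set, cf.\ \cite{Orrick}.

\begin{lemma}\label{lemma-HallSet}
Let $h\geq2$ be even and $m=h+1$. If there is an Hadamard matrix of order $4m$ with a Hall set, then there is a Hall core for $h$.
\end{lemma}

\begin{proof}
Put the Hall set in the first four rows and its four exceptional columns last. After negating one row if necessary, the product of the first four rows is $+1$ in the first $4h$ columns and $-1$ in the last four.

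The eight vectors of $\{\pm1\}^4$ with product $+1$ form four mutually orthogonal pairs $\pm e$. Let $H_4$ be an Hadamard matrix of order $4$ with one column from each pair. After negating columns, our matrix has the form
\[
\begin{bmatrix}H_4E_0\tr&F\\K&Z\end{bmatrix},
\]
where $E_0$ is a $4h\times4$ $(0,1)$-matrix with a single $1$ in each row. A column of $F$ differs from each column of $H_4$ in an odd number of places, so $F_0=\frac14H_4\tr F$ has entries $\pm\frac12$.

Multiplying the first four rows on the left by $\frac14H_4\tr$ turns them into $[\,E_0\tr\ \ F_0\,]$. Orthogonality now gives
\[
E_0\tr E_0+F_0F_0\tr=mI,\qquad KE_0=-ZF_0\tr,\qquad KK\tr+ZZ\tr=4mI .
\]
The matrix $E_0\tr E_0$ is diagonal, and $F_0F_0\tr$ has ones on its diagonal. So the first identity forces $F_0F_0\tr=I$ and $E_0\tr E_0=hI$. In particular each column of $E_0$ contains $h$ ones, and we may permute the first $4h$ columns so that $E_0$ is the real form of $E$. The second identity then gives $(KE)(KE)\tr=ZZ\tr$, and the third becomes \eqref{eq-HallCore}.
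\end{proof}

For $q=3^j$ we have $2q+6=6(3^{j-1}+1)$. Hadamard matrices of this order are known, by combining the two results below in the manner of Cooper and Wallis \cite{CW}. What we need to show is that one of them has a Hall set.

\begin{theorem}[Goethals--Seidel \cite{GS67}, Turyn \cite{Turyn72}]\label{thm-Turyn}
Let $r\equiv1\pmod4$ be a prime power and $k=(r+1)/2$. There are symmetric circulant matrices $A$ and $Z$ of order $k$ with $A^2+Z^2=rI$, such that $A$ has zero diagonal and all other entries of $A$ and $Z$ are $\pm1$.
\end{theorem}

\begin{theorem}[Goethals--Seidel \cite{GS70}]\label{thm-GS}
Let $F_1,\dots,F_4$ be $\pm1$ matrices of order $t$ which commute with each other and with their transposes, and suppose that $\sum_a F_aF_a\tr=4tI$. Let $R$ be a symmetric permutation matrix with $RF_aR=F_a\tr$ for all $a$. Then
\begin{equation}\label{eq-GS}
\begin{bmatrix}
F_1&F_2R&F_3R&F_4R\\
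-F_2R&F_1&F_4\tr R&-F_3\tr R\\
-F_3R&-F_4\tr R&F_1&F_2\tr R\\
-F_4R&F_3\tr R&-F_2\tr R&F_1
\end{bmatrix}
\end{equation}
is an Hadamard matrix of order $4t$.
\end{theorem}

Theorem \ref{thm-GS} is usually stated for circulant matrices. Its proof is a block multiplication that uses only the relations listed.

\begin{proposition}\label{prop-Hall12}
For every prime power $r\equiv1\pmod 4$ there is an Hadamard matrix of order $6(r+1)$ with a Hall set.
\end{proposition}

\begin{proof}
Take $k$, $A$ and $Z$ from Theorem \ref{thm-Turyn}, and note that $k\geq3$. Put $U=I+A$ and $V=I-A$. Then $U,V,Z$ are commuting symmetric $\pm1$ matrices with
\[
U^2+V^2+2Z^2=4kI .
\]
Write $\cir(X_0,X_1,X_2)$ for the $3\times3$ block matrix whose $(s,t)$ block is $X_{t-s}$, with indices modulo $3$. Define
\begin{align*}
F_1&=\cir(Z,U,V), & F_2&=\cir(Z,-V,U),\\
F_3&=\cir(U,-Z,-Z), & F_4&=\cir(-V,-Z,Z).
\end{align*}
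Let $R$ be the block matrix whose $(s,t)$ block is $I_k$ if $s+t\equiv0\pmod 3$, and zero otherwise. The $F_a$ and their transposes commute. Since their blocks are symmetric, $RF_aR=F_a\tr$.

Each diagonal block of $\sum_aF_aF_a\tr$ equals $3(U^2+V^2+2Z^2)=12kI$. In each off-diagonal block, $\cir(X_0,X_1,X_2)$ contributes $X_0X_1+X_1X_2+X_2X_0$, and the total is
\[
(ZU+UV+VZ)+(-ZV-UV+UZ)+(Z^2-2UZ)+(-Z^2)=0 .
\]
So \eqref{eq-GS} is an Hadamard matrix of order $12k=6(r+1)$.

Consider the top $k$ rows of the first block row of \eqref{eq-GS}, and the top $k$ rows of the second. These two strips are
\[
\begin{array}{rrr|rrr|rrr|rrr}
Z&U&V&Z&U&-V&U&-Z&-Z&-V&Z&-Z\\
-Z&-U&V&Z&U&V&-V&-Z&Z&-U&Z&Z
\end{array}
\]
The entrywise product of $U$ and $V$ is $2I-J$. Hence the entrywise product of the two strips is
\[
\left[\begin{array}{ccc|ccc|ccc|ccc}
-J&-J&J&J&J&-J&J-2I&J&-J&2I-J&J&-J
\end{array}\right].
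\]
The first two rows of this matrix differ in exactly four positions, two in the seventh block and two in the tenth. Therefore the first two rows of each strip together form a Hall set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-Main}]
With $h=(q+1)/2$ we have $2q+6=4(h+1)$ and $n=4h^2+2$. Under hypothesis (ii), apply Lemma \ref{lemma-HallSet} and Corollary \ref{cor-Construction}.

Now let $q=3^j$ with $j\geq3$ odd. Then $r=3^{j-1}\equiv1\pmod4$ and $6(r+1)=2q+6$, so (ii) holds by Proposition \ref{prop-Hall12}. The remaining case $q=3$ is Example \ref{ex-9} below.
\end{proof}

\begin{remark}\label{rem-New}
In the first series of \eqref{eq-OldSeries} the number $n-1$ is a square, and in the second the number $2n-3$ is a square. For $n=(q+1)^2+2$, the number $n-1=(q+1)^2+1$ is never a square. If $q$ is a power of $3$, then $2n-3=2q^2+4q+3$ is divisible by $3$ but not by $9$. So no order in Theorem \ref{thm-Main}(i) has either form in \eqref{eq-OldSeries}, even if $s$ is allowed to be an arbitrary integer.
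\end{remark}

\section{Maximal determinants over the fourth roots}\label{sec-4Roots}

\begin{proof}[Proof of Theorem \ref{thm-Main4}]
Let $A_1,A_2$ be a quaternary Legendre pair of length $h$, with row sums $\alpha$ and $\beta$. Applying \eqref{eq-Legendre} to $\one$ gives $|\alpha|^2+|\beta|^2=2$. The matrix
\[
K=w\begin{bmatrix}A_1&A_2\\A_2^*&-A_1^*\end{bmatrix}
\]
is flat and complex. Since circulant matrices commute, $KK^*=4(h+1)I-4\,I_2\otimes J_h$. Also
\[
KE=w\begin{bmatrix}\alpha&\beta\\ \overline{\beta}&-\overline{\alpha}\end{bmatrix}\otimes\one_h,
\qquad\text{so}\qquad (KE)(KE)^*=4\,I_2\otimes J_h .
\]
Thus $K$ is a complex Hall core, and Corollary \ref{cor-Construction} applies.
\end{proof}

\begin{example}\label{ex-9}
Let $q=3$, so that $h=2$. The circulant matrices with first rows $(i,-1)$ and $(-1,1)$ form a quaternary Legendre pair. The construction gives the following Barba matrix of order $9$, where an entry $a$ stands for $i^a$:
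\[
\left[\begin{array}{cccc|ccc|cc}
3&2&2&2&0&0&2&1&2\\
2&3&2&2&2&1&3&0&1\\
2&2&3&2&1&2&1&1&0\\
2&2&2&3&1&3&0&3&2\\
\hline
3&1&2&2&2&0&0&2&0\\
3&2&1&0&1&1&0&1&1\\
1&0&2&3&1&0&1&1&1\\
\hline
1&2&0&2&2&0&0&1&2\\
2&3&3&1&0&0&0&2&1
\end{array}\right].
\]
The lines mark the blocks of \eqref{eq-Final}. Multiplying by $w$ and passing to real $2\times2$ blocks gives a $D$-optimal design of order $18$.
\end{example}

Jedwab and Pender \cite{JP} construct a quaternary Legendre pair of length $(r-1)/2$ for each prime power $r\equiv1\pmod4$. They also construct one of length $2p$ for each odd prime $p$ such that $2p-1$ is a prime power. Together with the pairs found in \cite{KKW,KW,Lebedev,Verma}, these cover all even lengths up to $68$. Theorems \ref{thm-Bounds} and \ref{thm-Main4} therefore give the following.

\begin{corollary}\label{cor-Orders}
Let $q\equiv3\pmod4$ be a prime power, and let $v=(q+1)^2/2+1$. Suppose that $q<139$, or that $q+2$ is a prime power. Then
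\[
\gamma_4(v)=\sqrt{2v-1}\,(v-1)^{(v-1)/2}\qquad\text{and}\qquad \gamma_2(2v)=(4v-2)(2v-2)^{v-1}.
\]
If the conjecture of Kotsireas and Winterhof holds, both formulas hold for every prime power $q\equiv3\pmod4$.
\end{corollary}

\begin{table}[ht]
\centering
\caption{The orders in Corollary \ref{cor-Orders} with $q<139$. There is a Barba matrix over $\mu_4$ of order $v$, and a $D$-optimal design of order $2v$.}\label{tab-Orders}
\medskip
\begin{tabular}{|rrr|rrr|rrr|}
\hline
$q$&$v$&$2v$&$q$&$v$&$2v$&$q$&$v$&$2v$\\
\hline
3&9&18&31&513&1026&79&3201&6402\\
7&33&66&43&969&1938&83&3529&7058\\
11&73&146&47&1153&2306&103&5409&10818\\
19&201&402&59&1801&3602&107&5833&11666\\
23&289&578&67&2313&4626&127&8193&16386\\
27&393&786&71&2593&5186&131&8713&17426\\
\hline
\end{tabular}
\end{table}

Of the orders $2v$ in Table \ref{tab-Orders}, only $146$ belongs to one of the series \eqref{eq-OldSeries}. The orders $18$ and $66$ were also known, but we are not aware of earlier $D$-optimal designs at the remaining fifteen.

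\begin{remark}
The Hall cores obtained from Proposition \ref{prop-Hall12} need not be complex. So we have proved that the construction gives infinitely many maximal determinant matrices only for $\ell=2$. For $\ell=4$ the same would follow from the conjecture of Kotsireas and Winterhof, or from the existence of infinitely many twin primes $q,q+2$ with $q\equiv3\pmod4$. The construction does not apply to $\ell=3$.
\end{remark}

\end{document}
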